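# A Tight $\Theta(k\log^{d-1}k)$ Leaf Budget for Depth Reduction in Explainable Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many leaves a shallow threshold tree needs in order to compete with the best $k$-leaf explanation of unrestricted depth. For $k$-medians and $k$-means in any fixed dimension $d\ge2$, the answer at logarithmic depth is $\Theta(k\log^{d-1}k)$. Above this budget, depth reduction loses nothing. A constant factor below it, the loss is unbounded, even if only the average explanation has to be short. We obtain matching bounds for every depth between $2\log_2k$ and $k$. In growing dimension the budget becomes superpolynomial: for $\ln^2k\le d\le\sqrt k$ and depth $32d$, it is $k^{\Theta(\log d)}$. For high-dimensional $k$-center at that depth, the price stays at $\sqrt d$, up to polylogarithmic factors in $k$, from $2k$ leaves to $k^{\Omega(\log d)}$ leaves, and falls to one at $k^{O(\log d)}$ leaves.

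## 1 Introduction

In explainable clustering, the clusters are the leaves of a tree of single-coordinate threshold tests, and a point's assignment is justified by the tests it meets. Dasgupta et al. [1] analyzed this model for $k$-means and $k$-medians, and Laber and Murtinho [2] treated $k$-center. A path with $k-1$ tests is a poor justification, so Laber, Murtinho, and Oliveira [3] proposed minimizing the average depth of the data points.

Deng et al. [4] showed that short explanations can be arbitrarily expensive. With $k$ leaves, any reduction of the depth below $k-1$ may increase the planar $k$-means or $k$-medians cost without bound. For $k$-center they proved a loss approaching $2$, which Xiu [5] raised to $\sqrt{17/2}$. Xiu's rigidity argument depends on having no spare leaf, and that paper notes that it says nothing about larger budgets. Without a depth constraint, spare leaves are an established remedy: see Frost, Moshkovitz, and Rashtchian [6], and Makarychev and Shan [7], who obtain a polylogarithmic ratio for $k$-means from $(1+\delta)k$ leaves. How many leaves does it take to remove the obstruction to short explanations?

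We answer this question. For $k$-medians and $k$-means in fixed dimension $d$, the budget at depth $h$ is

$$\Theta_d\!\left(k\left(\frac{\log k}{\log(h/\log k)}\right)^{d-1}\right).$$

Its order does not depend on the permitted approximation factor, or on whether $h$ bounds the maximum or the average depth. In high dimension, no polynomial budget suffices at depths close to the smallest feasible one. This last obstruction also applies to $k$-center.

The closest earlier results concern exact geometric search. Planar binary space partitions of size $O(n\log n)$ are classical [8]. Arya [9] proved that axis-parallel partitions of $n$ axis-parallel segments can require size $\Omega(n\log n)$ at logarithmic height, and polynomial height at linear size. The planar worst-case trade-off is thus his phenomenon. Gao et al. [10] showed that the maximum of $d$ numbers from a universe of size $m$ takes $\Theta(d+\log m)$ unary tests. Our concern is the number of leaves, in every dimension, with arbitrary approximation allowed. We borrow exponential weights and volume counting from searching with lies [11], and the idea of offsetting growing scales by multiplicities from [4]. Our $k$-center upper bound adapts Indyk's separator argument [12].

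For the upper bounds we refine an optimal tree. Each time a cell is split, one fragment loses a bounding face and the other enters a region of much smaller weight. For the lower bounds we build inputs on which every tree of bounded cost must compute the maximum coordinate of a grid point. Two adversary arguments then count the leaves of such a tree, one under an average-depth constraint and one with explicit dependence on the dimension.

## 2 Model and results

An input $X$ is a finite multiset in Euclidean $\mathbb R^d$. Each internal node of a threshold tree $T$ has a test $x_i<\theta$ and sends a point left if the test holds, and right otherwise. Each leaf has an arbitrary center. The cost is the sum of the $z$-th powers of the distances from the points to their leaf centers, with $z=1$ for $k$-medians and $z=2$ for $k$-means. For $k$-center it is the largest distance.

As in [5], only leaves reached by the input are counted. A test that sends all its input one way can be deleted without lengthening any path. The *average depth* of $T$ is the mean, over $X$, of the depth of the leaf reached. This is the weighted average depth of [3].

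Let $\mathrm{OPT}_{\exp}(X,k)$ be the least cost of a tree with at most $k$ leaves and any depth. For $C\ge1$ and an integer $h$, the *leaf budget* $\Lambda_C(k,d,h)$ is the least $L$ such that every input in $\mathbb R^d$ has a tree with at most $L$ leaves, depth at most $h$, and cost at most $C\,\mathrm{OPT}_{\exp}(X,k)$. Define $\overline\Lambda_C$ in the same way using average depth. Then $\overline\Lambda_C\le\Lambda_C\le\Lambda_1$. Throughout, put

$$u=\frac{h}{d+\ln k},\qquad \rho=\frac{\ln k}{\ln u}.\tag{1}$$

**Theorem 1** (Fixed dimension). *For every $d\ge2$ there are $c_d,c_d'>0$ such that, for $k$-medians and $k$-means, all sufficiently large $k$, all $2\log_2k\le h\le k$, and all $C\ge1$,*

$$c_d\,k\rho^{d-1}\le\overline\Lambda_C(k,d,h)\le\Lambda_1(k,d,h)\le c_d'\,k\rho^{d-1}.$$

**Theorem 2** (Growing dimension). *Let $k$ exceed an absolute constant, $2\le d\le\sqrt k$, and $h\ge16(d+\ln k)$. For $k$-medians and $k$-means and all $C\ge1$,*

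$$\frac{k}{2d}\binom{d-1+\lfloor\rho/10\rfloor}{d-1}\le\Lambda_C(k,d,h)\le k\binom{2d-1+\lceil4\rho\rceil}{2d-1}.$$

*If also $d\ge\ln^2k$, then $k\,d^{\rho/20-2}\le\Lambda_C(k,d,h)\le k(2d)^{4\rho+1}$.*

The factor $C$ may be any function of $k$, $d$, and $h$. The upper bounds reuse the original $k$ centers, while the lower bounds allow a separate center at every leaf. Substituting into (1) gives the following.

**Corollary 3.** *For $k$-medians and $k$-means, with any approximation factor:*

- (i) *in fixed dimension $d\ge2$, the budget at depth $\lceil H\log_2k\rceil$ is $\Theta(k\log^{d-1}k)$ for every fixed $H\ge2$, and $O(k)$ leaves suffice if and only if $h\ge k^{\Omega(1)}$;*
- (ii) *for $\ln^2k\le d\le\sqrt k$, the budget at depth $32d$ is $k^{\Theta(\log d)}$, and polynomially many leaves suffice if and only if $h\ge d^{1+\Omega(1)}$.*

**Theorem 4** ($k$-center). *Let $k$ exceed an absolute constant, $\ln^3k\le d\le\sqrt k$, and $h\ge16(d+\ln k)$. The worst-case ratio between the best radius at depth at most $h$ with at most $L$ leaves and $\mathrm{OPT}_{\exp}(X,k)$ is:*

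- (i) *$O(\sqrt d\log^2k)$ if $L\ge2k$;*
- (ii) *$\Omega(\sqrt d/\log k)$ if $k\le L<k\,d^{\rho/80-1}$;*
- (iii) *at most one if $L\ge k(2d)^{4\rho+1}$.*

The lower limits on $h$ are within a constant factor of necessary ones. Separating $k$ distinct points takes depth at least $\log_2k$. For $d<k$, separating the origin from the $d$ unit coordinate vectors takes depth at least $d$. Both inputs have optimum zero.

## 3 Shallow refinements with few leaves

A *box* is a product of intervals $[a_i,b_i)$, with infinite endpoints allowed. Fix a tree $T$ whose leaves divide $\mathbb R^d$ into at most $k$ boxes, called *cells*. The *pieces* of a box $R$ are its nonempty intersections with cells. A *wall* of a piece in direction $i$ is an endpoint of its $i$-th interval that differs from the corresponding endpoint of $R$. A piece has at most $2d$ walls, and shrinking $R$ never creates a wall.

Fix $0<p\le1/2$ and $\lambda>1$, and put $\beta=1-p(1-1/\lambda)$, so that $p\le1-p\le\beta$. Give a piece with $f$ walls the weight $\lambda^f$. Let $W(R)$ be the total weight of the pieces of $R$.

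**Lemma 5** (One cut). *If $R$ has at least two pieces, a test on some coordinate $i$ divides it into two boxes of weight at most $\beta W(R)$ each. Either no piece is split, or one of the two boxes, called light, has weight at most $pW(R)$ and every split piece*

- (a) *loses a wall in direction $i$ when restricted to the other box, and*
- (b) *has, in $R$, a wall in some direction other than $i$.*

*Proof.* Write $W=W(R)$. Let $x_i<\theta_0$ be the test at the lowest common ancestor of the cells meeting $R$. Each piece lies on one side of this test, and both sides occur. Hence each left piece $P$ has an upper wall $e(P)\le\theta_0$ in direction $i$, and each right piece has a lower wall $e(P)\ge\theta_0$.

If both sides have weight greater than $pW$, cut at $\theta_0$. No piece is split, and each new box has weight at most $(1-p)W$.

Otherwise, by symmetry, assume the right pieces have total weight at most $pW$. Let $\theta\le\theta_0$ be the largest number for which the pieces with $e(P)\ge\theta$ have total weight at least $pW$. It equals $\theta_0$ or the wall $e(P')$ of a left piece $P'$. Cut at $\theta$.

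If $\theta=\theta_0$, only right pieces meet $\{x_i\ge\theta\}$. If $\theta<\theta_0$, the pieces meeting it are those with $e(P)>\theta$, and their weight is below $pW$ by maximality. In both cases this side is light. On the other side, every piece with $e(P)\ge\theta$ disappears or loses the wall $e(P)$. That side therefore has weight at most $W-pW(1-1/\lambda)=\beta W$.

A split piece $P$ is a left piece with $e(P)>\theta$, which gives (a) and shows that $\theta=e(P')<\theta_0$. If (b) failed, $P$ would contain every point of $R$ whose $i$-th coordinate is close to $\theta$. It would then meet the different piece $P'$, a contradiction. $\square$

**Lemma 6** (Refinement). *Put $A=\ln(k\lambda^{2d})$ and $r=\lceil A/\ln(1/p)\rceil$. There is a tree of depth at most $\lceil A/\ln(1/\beta)\rceil$, each of whose leaves lies in one cell of $T$, with at most*

$$k\cdot\min\left\{2^d\binom{d-1+r}{r},\ \binom{2d-1+r}{r}\right\}\tag{2}$$

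*leaves.*

*Proof.* Apply Lemma 5 recursively, starting from $\mathbb R^d$, until each box has one piece. The initial weight is at most $e^A$, and a box with two pieces has weight greater than one. This gives the depth bound and shows that a path contains at most $r$ light boxes.

Consider a piece with walls in at most $a\ge1$ directions and with two walls in at most $b$ directions. Suppose every path below its box contains at most $s$ light boxes. We show by induction from the leaves that it ends in at most

$$2^b\binom{a-1+s}{s}$$

fragments. This is clear at a leaf. If the next cut does not split the piece, pass to the child containing it.

If the cut splits the piece, then $s\ge1$, and $a\ge2$ by (a) and (b). When the piece has two walls in the tested direction, both fragments satisfy the hypothesis with $(a,b-1,s)$. When it has one, they satisfy it with $(a-1,b,s)$ and $(a,b,s-1)$, and Pascal's identity applies. This completes the induction. Taking $a=b=d$ gives the first bound in (2).

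Likewise, a piece with at most $f\ge1$ walls ends in at most $\binom{f-1+s}{s}$ fragments, because a split requires $f\ge2$ and produces parameters $(f-1,s)$ and $(f,s-1)$. Taking $f=2d$ gives the second bound. $\square$

*Proof of the upper bounds in Theorems 1 and 2, and of Theorem 4(iii).* Refine an optimal tree, and give each new leaf the center of the cell containing it. The cost does not change.

If $u\ge16$, choose $p=4/u$ and $\lambda=k^{1/(2d)}$. Then $A=2\ln k$ and $(1-1/\lambda)^{-1}\le1+2d/\ln k$, so

$$\frac{A}{\ln(1/\beta)}\le\frac{2\ln k+4d}{p}\le h.$$

Since $1/p\ge\sqrt u$, we have $r\le\lceil4\rho\rceil$. The claims follow from (2) and $\binom{2d-1+r}{r}\le(2d)^r$. For Theorem 1, note that $h\le k$ implies $\rho\ge1$.

It remains to treat fixed $d$ with $u<16$ and $h\ge2\log_2k$. Choose $p=1/2$ and $\lambda=4$, so $\beta=5/8$. Because $(8/5)^2>2$, the depth is at most $2\log_2k$ for large $k$. Here $r=O_d(\log k)=O_d(\rho)$, and (2) again suffices. $\square$

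## 4 The grid and its pure trees

Let $G=G(m,d)=\{0,\dots,m-1\}^d$. A threshold tree on $G$ is *pure* if $\max_ix_i$ is constant on the grid points of each leaf. Its *size* is the number of leaves reached by $G$. We take all thresholds on $G$ to be integers.

Give $x\in G$ the label

$$g(x)=\max_{1\le i\le d}(dx_i+i)\in\{1,\dots,dm\}.\tag{3}$$

The label determines $\max_ix_i$. A tree with $dm$ leaves computes it: for $t=dm,dm-1,\dots,2$ in turn, stop if $dx_i+i\ge t$, where $i\equiv t\pmod d$.

**Lemma 7** (Bounded cost forces purity). *Let $z\in\{1,2\}$, $C\ge1$, and $S\subseteq G$, with $dm+|S|\le k$. There is an input $X$ in $\mathbb R^d$ such that every tree $T$ of cost at most $C\,\mathrm{OPT}_{\exp}(X,k)$ yields a pure tree on $G$ of the same depth, whose size is the number of nonempty leaves of $T$.*

*Given a rational probability distribution $\mu$ on $S$, one can also arrange that the expected depth of the pure tree under $\mu$ is at most twice the average depth of $T$.*

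*Proof.* For an integer $M\ge2$, define

$$\phi(x)=(M^{dx_1+1},\dots,M^{dx_d+d}).$$

Put $M^{z(dm-g(x))}$ copies of $\phi(x)$ in $X$ for every $x\in G$. If $\mu$ is given, add further copies of the points of $\phi(S)$, in proportions $\mu$, so that the added copies make up at least half of $X$. Since $\phi$ acts on each coordinate by an increasing function, every tree on $X$ pulls back to a tree on $G$ with the asserted size and depths.

To bound the optimum, start from the tree computing $g$. Split leaves until none contains two points of $\phi(S)$. This uses at most $dm+|S|\le k$ leaves. Center each nonempty leaf at its point of $\phi(S)$ if there is one, and otherwise at any of its points. The added copies cost nothing. Two images with the same label $t$ differ by at most $M^{t-1}$ in each coordinate. Hence

$$\mathrm{OPT}_{\exp}(X,k)\le m^d\,d^{z/2}M^{z(dm-1)}.\tag{4}$$

Now suppose a leaf of $T$ contains images with labels $t>t'$. Their distance is at least $M^t-M^{t-1}\ge M^t/2$, so one of them is at distance at least $M^t/4$ from the center. Both have multiplicity at least $M^{z(dm-t)}$. The cost is therefore at least $4^{-z}M^{zdm}$, which exceeds $C$ times (4) for large $M$. With this choice of $M$, the pulled-back tree is pure. $\square$

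## 5 The leaves forced by small average depth

Let $d\ge2$, $q\ge2$, $N\ge d$, and $K\ge1$ be integers, and put $m=Kq^{2N}$. For $0\le t\le N$, divide $\{0,\dots,m-1\}$ into consecutive *$t$-blocks* of length $m/q^{2t}$. Write $I_t=I_t(j)$ for the $t$-block containing $j$, and $a_t=\min I_t$.

In this section $j$ ranges over the multiples of $K$ in $[0,m)$. Define a distribution $\mu$ by choosing, uniformly at each step, a number $s\in\{0,\dots,d-2\}$, a sequence $1\le t_1<\dots<t_s\le N$, a value $j$, and a permutation of the $d$ entries of

$$(a_{t_1-1},\dots,a_{t_s-1},j,\dots,j).\tag{5}$$

All entries are multiples of $K$, so the support of $\mu$ has at most $q^{2Nd}$ points. This small support is what will allow us to apply Lemma 7. Put $\kappa=4d^{d+1}d!$.

**Lemma 8** (Average depth). *If a pure tree on $G(m,d)$ has expected depth $D$ under $\mu$, and $q\ge\kappa(1+D/N)$, then its size is at least $\frac m2\binom N{d-1}$.*

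*Proof.* We define *successful* pairs $(j,\tau)$, where $\tau=(t_1<\dots<t_s)$ is a sequence in $\{1,\dots,N\}$ and $s\le d-1$. Put $t_0=0$. A successful pair fixes $s$ coordinates to the values $a_{t_1-1},\dots,a_{t_s-1}$, all below $a_{t_s}$, and leaves the others *free*. Success and this assignment will depend on $j$ only through $I_{t_s}$. Let $Q(j,\tau)$ be the set of points with this assignment and all free coordinates in $I_{t_s}$. Let $y(v)$ be the point with this assignment and all free coordinates equal to $v$.

Every pair with the empty sequence is successful. Suppose $(j,\tau)$ is successful, $s\le d-2$, and $t>t_s$. On the path of $y(j)$, the *critical test* is the first test of a free coordinate whose threshold $\theta$ lies in $(a_{t-1},\max I_t]$. Call $t$ *good* if this test exists and $\theta\le a_t$, and *bad* otherwise. If $t$ is good, declare $(j,\tau t)$ successful and fix the tested coordinate to $a_{t-1}$.

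All points with the old assignment and free coordinates in $[a_{t-1},\max I_t]$ follow the same path up to the critical test, or up to the leaf if there is no such test. The construction thus depends only on $I_t$, as required.

*Successful pairs give distinct leaves.* We have $Q(j,\tau t)\subseteq Q(j,\tau)$. Suppose $t<t'$ are both good. At the critical test for $t$, all of $Q(j,\tau t)$ goes left. All of $Q(j,\tau t')$ goes right, since its formerly free coordinates lie in $I_t$. So for fixed $j$, the sets $Q(j,\tau)$ of distinct successful sequences of length $d-1$ reach disjoint sets of leaves.

Each such set contains a point with maximum $v$ for each of the $K$ values $v\in I_N(j)$. These blocks are disjoint for different $j$. By purity, the size is at least $K$ times the number of successful pairs of length $d-1$. It suffices to show that half of all pairs of this length succeed.

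*Few indices are bad.* Fix $\tau$ of length $s\le d-2$ and $t>t_s$, and choose $j$ uniformly. Condition on a block $I_{t-1}$ for which $(j,\tau)$ is successful. Let $\theta_1,\theta_2,\dots$ be the thresholds in $(a_{t-1},\max I_{t-1}]$ tested on free coordinates along the path of $y(a_{t-1})$, in order. This list is determined by the conditioning, while $I_t$ is uniform among $q^2$ subblocks.

Suppose $t$ is bad and $I_t$ is not the first subblock. The points $y(a_{t-1})$ and $y(j)$ have different maxima, so their paths separate and the critical test exists. Its threshold lies in $I_t$ and occurs in the list. The earlier members of the list lie in $I_{t-1}\setminus I_t$ and occur on the path of $y(j)$.

Let $n_t$ count the tests on that path with threshold in $I_{t-1}\setminus I_t$. If $n_t<q$, then $I_t$ contains one of $\theta_1,\dots,\theta_q$. By Markov's inequality, the conditional probability that $t$ is bad is at most

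$$\frac{q+1}{q^2}+\frac{\mathbb E\,n_t}{q}.$$

The sets $I_{t-1}\setminus I_t$ are disjoint, so $\sum_tn_t$ is at most the depth of $y(j)$. Moreover, $y(j)$ is one of the $d!$ permutations of (5). Sum over $t$, and average over $j$ and over $\tau$ of length $s$, counting zero for unsuccessful pairs. The expected number of bad indices is at most $(2N+d\cdot d!\,D)/q$.

An unsuccessful sequence of length $d-1$ consists of a successful prefix of some length $s\le d-2$, a bad index, and a suffix. There are at most $N^s$ prefixes and $N^{d-2-s}$ suffixes. Using $\binom N{d-1}\ge(N/d)^{d-1}$, the fraction of unsuccessful pairs is at most

$$\frac{dN^{d-2}(2N+d\cdot d!\,D)}{q\binom N{d-1}}\le\frac{d^d(2+d\cdot d!\,D/N)}{q}\le\frac12.\qquad\square$$

*Proof of the lower bound in Theorem 1.* For large $k$ we have $u\ge2$ and $h\le2u\ln k$. Set

$$q=\lceil33\kappa du\rceil^2,\qquad N=\left\lfloor\frac{\ln k}{4d\ln q}\right\rfloor.$$

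Then $\ln q=O_d(\ln u)$. If $N<d$, then $\rho=O_d(1)$, and it suffices to observe that an input of $k$ distinct points requires $k$ leaves.

Otherwise $N\ge\ln k/(8d\ln q)=\Omega_d(\rho)$. The support $S$ of $\mu$ has at most $q^{2Nd}\le\sqrt k$ points. Choose $K$ so that $k/(4d)\le m\le k/(2d)$, and apply Lemma 7. A tree meeting the cost bound with average depth at most $h$ gives a pure tree with $D\le2h\le4u\ln k$. Since $\ln q\le\sqrt q$,

$$\kappa(1+D/N)\le\kappa(1+32du\ln q)\le33\kappa du\sqrt q\le q.$$

By Lemma 8, the tree has at least $\frac m2\binom N{d-1}=\Omega_d(k\rho^{d-1})$ nonempty leaves. $\square$

## 6 The leaves forced in high dimension

The constants in Lemma 8 deteriorate quickly with $d$. For maximum depth, a direct count avoids this loss.

**Lemma 9** (Maximum depth). *For every integer $r\ge1$, a pure tree of depth at most $h$ on $G(m,d)$ has size at least*

$$(m-1)\binom{d-1+r}{r}-\binom{h+d-1+r}{r}.$$

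*Proof.* Delete tests that send all their grid points one way. Every node then receives a nonempty product of integer intervals.

Choose $j\in\{1,\dots,m-1\}$ and nonnegative integers $n_1,\dots,n_r$ with sum at most $d-1$. There are $(m-1)\binom{d-1+r}{r}$ choices, and each defines a walk from the root. A coordinate is *live* if its current interval contains $j$. A *fork* is a test of a live coordinate with threshold at most $j$. Away from forks, go left. At forks, go left $n_1$ times, then right once, then left $n_2$ times, then right once, and so on.

If a right move has threshold exactly $j$, stop after it and call the walk *exceptional*. Otherwise stop after the $r$-th right move.

Only a left move at a fork reduces the number of live coordinates, and it reduces it by one. Some coordinate is therefore always live. Until an exceptional move, all lower endpoints are below $j$. The current node then receives both a point with maximum $j$ and a point with smaller maximum, so it is not a leaf. Hence the walk is well defined.

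Each nonexceptional walk ends above a leaf with maximum $j$. Two such walks with the same $j$ separate at a fork. The size is thus at least the number of nonexceptional choices.

An exceptional walk ends with its $t$-th right move for some $t\le r$. There are at most $\binom ht$ possible final nodes. The final node determines $j$, which is the last threshold, and therefore determines $n_1,\dots,n_t$. The remaining entries have at most $\binom{d-1+r-t}{r-t}\le\binom{d-1+r}{r-t}$ values. By Vandermonde's identity, the number of exceptional choices is at most

$$\sum_{t=0}^r\binom ht\binom{d-1+r}{r-t}=\binom{h+d-1+r}{r}.\qquad\square$$

**Corollary 10.** *Under the hypotheses of Theorem 2, let $m=\lfloor k/d\rfloor$ and $r=\lfloor\rho/10\rfloor$. A pure tree of depth at most $h$ on $G(m,d)$ has size at least $\frac k{2d}\binom{d-1+r}{r}$. If $d\ge\ln^2k$, this is at least $k\,d^{\rho/20-2}$.*

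*Proof.* Purity alone gives size at least $m$, which handles $r=0$. Let $r\ge1$ and $n=d-1+r$. Then $r\ge\rho/20$, so

$$\frac{d+\ln k}{20\ln u}\le n\le h.$$

The $r$ largest factors of $n!$ have geometric mean at least $(n!)^{1/n}\ge n/e$. Since $u\ge16$,

$$\binom{h+n}{r}\Big/\binom nr\le\left(\frac{2eh}{n}\right)^r\le(40e\,u\ln u)^r\le u^{4r}\le k^{2/5}.$$

For large $k$, the condition $d\le\sqrt k$ gives $m-1-k^{2/5}\ge k/(2d)$. Lemma 9 now proves the first claim. If $d\ge\ln^2k$, then $r\le\sqrt d$, so $\binom nr\ge(d/r)^r\ge d^{\rho/20-1/2}$. Finally, $2d\le d^{3/2}$. $\square$

*Proof of the lower bounds in Theorem 2.* Apply Lemma 7 with $m=\lfloor k/d\rfloor$ and $S=\emptyset$, and then Corollary 10. $\square$

## 7 Additional leaves for $k$-center

Multiplicities have no effect on the radius, so Lemma 7 does not apply. We instead separate the labels by codewords that a tree with few leaves cannot read.

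*Proof of Theorem 4(ii).* The hypothesis on $L$ implies $\rho>80$. Put $d'=\lfloor d/2\rfloor$, $m=\lfloor k/d'\rfloor$, and $G=G(m,d')$. Replacing $d$ by $d'$ in (1) multiplies $u$ by at most three, and so divides $\rho$ by at most two. As $d'\ge\max\{\sqrt d,\ln^2k\}$, Corollary 10 shows that a pure tree of depth at most $h$ on $G$ has size at least $k\,d^{\rho/80-1}>L$.

Choose $w_1,\dots,w_k\in\{0,1\}^{d-d'}$ at pairwise Hamming distance at least $d/8$. A greedy choice works: by Hoeffding's inequality, a Hamming ball of radius $(d-d')/4$ occupies at most a fraction $e^{-d/16}<1/k$ of the cube. Put $t=\lfloor\log_2L\rfloor=O(\log^2k)$, and let

$$X=\left\{\left(\frac{x}{m\sqrt d},\,y\right):x\in G,\ y\in\{0,1\}^{d-d'},\ \|y-w_{g(x)}\|_1\le t\right\}.$$

The tree computing the label (3), with centers $(0,w_{g(x)})$, shows that $\mathrm{OPT}_{\exp}(X,k)\le\sqrt{t+1}$.

Let $T$ have depth at most $h$ and at most $L$ leaves, all nonempty. Replace each test of a $y$-coordinate by the child whose subtree in $T$ has fewer leaves, breaking ties arbitrarily. The result is a tree on $G$ that is too small to be pure. Hence two grid points $x,x'$ with different labels reach the same leaf $\ell$.

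On the path to $\ell$ in $T$, each $y$-test at least halves the number of leaves below the current node. There are therefore at most $t$ such tests. As $\ell$ is nonempty, some binary assignment to the tested coordinates satisfies all their outcomes. Overwrite $w_{g(x)}$ and $w_{g(x')}$ with this assignment. We obtain two points of $X$ that reach $\ell$ in $T$ and have distance at least $\sqrt{d/8-t}\ge\sqrt d/4$. The radius of $T$ is at least $\sqrt d/8$, which proves the claim. $\square$

*Proof of Theorem 4(i).* Cover $X$ by $k$ axis-parallel cubes of side $2\,\mathrm{OPT}_{\exp}(X,k)$, and rescale so that the side is one. If the optimum is zero, use sufficiently small cubes instead; the construction then separates all distinct points. Put $\eta=1/\log_2k$ and $s_0=\lceil\log_2^2k\rceil+1$.

We divide regions recursively, marking coordinates as *finished*. Stop if at most one cube meets the region or all coordinates are finished. Otherwise, suppose $n$ cubes meet it. Choose an unfinished coordinate, and let $v$ be a median of the cube centers in that coordinate.

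For $s\ge1$, let $n_s\le n/2$ count the centers at or above $v+s$. Some $s\le s_0$ satisfies $n_s\le2^\eta n_{s+1}$, since otherwise $n_{s_0}\ge1$ and $n_1>2^{\eta(s_0-1)}\ge k$. Cut at $v+s+1/2$. The outer side meets at most $n_s$ cubes, and $n_{s+1}$ cubes miss the inner side. Make the corresponding cut below the median, with counts $n'_{s'}$ and $n'_{s'+1}$. In the middle region, whose width is at most $2s_0+1$, mark the coordinate as finished.

By induction, a region meeting $n$ cubes produces at most $n^{1+\eta}$ nonempty leaves. Indeed, the upper region produces at most $n_s(n/2)^\eta\le n_{s+1}n^\eta$. The lower region produces at most $n'_{s'+1}n^\eta$, and the middle at most $(n-n_{s+1}-n'_{s'+1})n^\eta$. At the root this gives $k^{1+\eta}=2k$ leaves.

Each round uses at most two tests and either halves the number of cubes or finishes a coordinate. The depth is at most $2(d+\log_2k+1)\le h$. The data in each leaf have width at most $2s_0+1$ in every coordinate, so their radius is $O(\sqrt d\log^2k)$ times the cube side. $\square$

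## 8 The scope of the results

In fixed dimension, Theorem 1 determines the budget up to a factor depending only on $d$. For $d\ge\ln^2k$, Theorem 2 leaves a constant-factor gap in the exponent. The average-depth lower bound is proved only for fixed dimension. The bounds in Theorem 4(i) and (ii) differ by a factor $O(\log^3k)$.

The inputs of Lemma 7 have exponentially large multiplicities and coordinate ranges. We do not determine the budget for $k$-medians and $k$-means inputs of size polynomial in $k$. The $k$-center inputs use no multiplicities and have polynomially bounded aspect ratio.

Finally, the proof of Theorem 4(i) works in every dimension. Thus $2k$ leaves always bound the $k$-center price at depth $O(d+\log k)$ by a function of $k$ and $d$. Theorem 1 shows that no linear budget does this for $k$-medians or $k$-means, even in the plane.
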